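# The statistical price of exactness in Boolean relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** The Boolean relaxation of cardinality-constrained ridge regression certifies its own output whenever its solution is integral. We ask how often it can certify the true support when the design matrix is chosen as favorably as possible. Consider a random $k$-sparse signal in dimension $d$ with Gaussian amplitudes and noise. If the ridge parameter is at most its Bayesian value $\rho_0$, the answer is exactly $1/\binom dk$: no design, sample size or noise level does better than a blind guess. For larger ridge parameters we find the exponent of the best probability, which has a transition at $2\rho_0$. Reliable certification requires a ridge parameter at least of order $\rho_0\log(d/k)$, and forces a squared prediction error of at least $(2-o(1))k\log(d/k)$ times the noise variance. Branching and linear lifting do not remove the obstruction. Suppose that $k$ and the signal-to-noise ratio are at most a small power of $d$. Then on every design for which the support is recoverable, certifying it at $\rho_0$ takes $d^{(1-\delta)k}$ branch-and-bound nodes, or more than $(1-\delta)k$ levels of the Sherali–Adams hierarchy.

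**Keywords** Sparsity · Convex relaxation · Regularization · Branch-and-bound · Lower bounds

**Mathematics Subject Classification** 90C25 · 90C09 · 90C57 · 62J07

## 1 Introduction

Exact methods for sparse regression are attractive because they return a proof of optimality along with a set of features. Many of them rest on an observation of Pilanci, Wainwright and El Ghaoui [17]: once a ridge term is added, cardinality-constrained least squares becomes the minimization of a convex function of Boolean variables. Relaxing these variables to the unit interval gives a tractable lower bound, equivalent to the perspective relaxation [19], and an integral solution of the relaxation is a certificate. Bounds of this kind drive cutting-plane and branch-and-bound solvers [5,13].

The ridge parameter has two roles in this approach. It expresses a belief about the size of the coefficients, and it supplies the curvature that makes the relaxation useful. Experiments show that the relaxation is sensitive to this parameter and weak when it is small [3,9]. Existing theory treats particular classes of designs. There are guarantees for random designs [7,17] and low-rank designs [2,20]. There are lower bounds for specially constructed regression instances [16,21], for convex penalties on Gaussian designs [6], and for branch-and-bound on particular families of integer programs [8,14]. None of this says whether the two roles can be reconciled on a sufficiently good design.

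Our main contribution is to show that they cannot. We bound the probability of certifying the true support uniformly over all design matrices, with no incoherence, eigenvalue or sample size condition. The bound is exact up to the Bayesian ridge parameter, and has the exact exponent at every fixed multiple of it. It also shows that the exactness guarantee for Gaussian ensembles in [17, Theorem 2] is incorrect as stated. We then prove that, for moderate sparsity and signal-to-noise ratio, branch-and-bound is close to exhaustive search on every design that permits support recovery. The same argument applies to the Sherali–Adams hierarchy [18], whose rate of improvement was raised as a question in [17].

The closest work in spirit is that of Bellec [4], who gives lower bounds on the prediction error of the Lasso that hold for every design. Those bounds concern estimation rather than certification, but one of our arguments uses a relative of his noise barrier. We also adapt the Hadamard power technique used by Alon [1] and by Latała and Nayar [15].

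Section 2 describes the relaxation and the statistical model. Section 3 studies exactness of the interval relaxation, and Sect. 4 treats branching and lifting. Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2 Certificates in a calibrated model

Let $1\le k<d$, and let $X\in\mathbb R^{n\times d}$ have columns $X_1,\dots,X_d$. To exclude ties, we assume that no two columns agree up to sign, and we call any such matrix a *design*. Put $R:=\max_j\|X_j\|_2$. The problem of interest is

$$P^*:=\min_{\|w\|_0\le k}\Big\{\tfrac12\|y-Xw\|_2^2+\tfrac\rho2\|w\|_2^2\Big\}.\tag{1}$$

For $u\in\mathbb R^d_+$ and $D(u)=\operatorname{diag}(u)$, define

$$G(u):=\tfrac12y^\top\big(I+\rho^{-1}XD(u)X^\top\big)^{-1}y=\min_{\beta}\Big\{\tfrac12\|y-X\beta\|_2^2+\tfrac\rho2\sum_{j:u_j>0}\frac{\beta_j^2}{u_j}\Big\},\tag{2}$$

where $\beta_j=0$ whenever $u_j=0$. This function is convex in $u$, nonincreasing in each $u_j$, and nondecreasing in $\rho$. Let $\mathcal U:=\{u\in[0,1]^d:\sum_ju_j\le k\}$. Then $P^*$ is the minimum of $G$ over the Boolean points of $\mathcal U$, and the *interval relaxation* minimizes $G$ over all of $\mathcal U$ [17].

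For a $k$-subset $T$, we say that the relaxation *certifies* $T$ if the indicator vector $1_T$ minimizes $G$ over $\mathcal U$. We denote this event by $\mathcal E_T$. Write $K_T:=X_TX_T^\top$, and let $v_T:=(I+\rho^{-1}K_T)^{-1}y$ be the residual of the ridge fit on $T$. Since $\partial_jG(1_T)=-\langle X_j,v_T\rangle^2/(2\rho)$, the first-order optimality condition gives, as in [17, Corollary 2],

$$\mathcal E_T=\{v_T\in C_T\},\qquad C_T:=\Big\{v:\min_{j\in T}|\langle X_j,v\rangle|\ge\max_{j\notin T}|\langle X_j,v\rangle|\Big\}.\tag{3}$$

The response is generated as

$$y=Xw^*+\varepsilon,\qquad\varepsilon\sim N(0,\gamma^2I_n).\tag{4}$$

The support $S$ of $w^*$ is uniform among the $N:=\binom dk$ subsets of size $k$. The nonzero entries are independent $N(0,\sigma^2)$ variables, the noise is independent of $w^*$, and $\sigma,\gamma>0$. We write $\mathbb P_T$ for the law conditional on $S=T$. Random designs are covered by conditioning on $X$.

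In this model there is a canonical ridge parameter, and we measure $\rho$ against it:

$$\rho_0:=\gamma^2/\sigma^2,\qquad\theta:=\rho/\rho_0.$$

At $\rho=\rho_0$, problem (1) computes the joint posterior mode of the support and the coefficients. The ratio $R^2/\rho_0$ is the largest signal-to-noise ratio of a single feature.

In the proofs we replace $(y,X,w)$ by $(y/\gamma,\;X/\sqrt\rho,\;\sqrt\rho\,w/\gamma)$. This divides the objective by $\gamma^2$ and yields the normalization

$$\gamma=\rho=1,\qquad\sigma^2=\theta.\tag{5}$$

## 3 Limits on exactness for arbitrary designs

Let $\widehat w$ be the ridge fit on the true support, and let $\Pi_S$ be the orthogonal projection onto the range of $X_S$. The quantity

$$\Delta:=\|X\widehat w-\Pi_Sy\|_2^2/\gamma^2$$

measures how far the ridge term moves the fit away from least squares on $S$.

**Theorem 1** *The following statements hold for every design.*

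*(a) If $\rho\le\rho_0$, then $\mathbb P[\mathcal E_S]\le1/N$.*

*(b) For every $\rho>0$,*

$$\mathbb E\big[\mathbf 1_{\mathcal E_S}\,e^{-\Delta/2}\big]\le1/N.\tag{6}$$

The bound in (a) is the success probability of a guess made without seeing the data. It is the exact supremum over designs. Indeed, if $X$ is scaled towards zero, then the cones $C_T$ are unchanged and the law of $v_S$ tends to $N(0,\gamma^2I)$, so the probability tends to $1/N$.

Part (b) gives the cost of escaping this bound by increasing $\rho$. It implies that

$$\mathbb P\big[\mathcal E_S\text{ and }\Delta\le2(\log N-t)\big]\le e^{-t}\qquad\text{for all }t>0.$$

Now $\|X(\widehat w-w^*)\|_2\ge\gamma\sqrt\Delta-\|\Pi_S\varepsilon\|_2$ and $\mathbb E\|\Pi_S\varepsilon\|_2^2\le\gamma^2k$. Hence, as $d/k\to\infty$, with probability tending to one either the true support is not certified or

$$\|X(\widehat w-w^*)\|_2^2\ge(2-o(1))\,\gamma^2k\log(d/k).$$

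Least squares on the same support has expected squared error at most $\gamma^2k$. Thus the certified solution of (1) pays a logarithmic factor even though its support is correct.

At the Bayesian parameter, an integral solution is also unlikely to be approximately correct.

**Corollary 1** *If $\rho=\rho_0$, then for every design and every integer $1\le\ell\le k$,*

$$\mathbb P\big[\text{some }T\text{ with }|T\cap S|\ge\ell\text{ is certified}\big]\le\Big(1+\frac{R^2}{\rho_0}\Big)^{(k-\ell)/2}\binom k\ell\Big(\frac kd\Big)^\ell.$$

*Proof* Under (5), the density of $y$ given $S$ is $(2\pi)^{-n/2}\det(I+K_S)^{-1/2}e^{-G(1_S)}$. On $\mathcal E_T$ we have $G(1_T)\le G(1_S)$. Moreover,

$$\det(I+K_T)\le\det(I+K_{S\cup T})\le(1+R^2)^{|T\setminus S|}\det(I+K_S).$$

Therefore $\mathbb P_S[\mathcal E_T]\le(1+R^2)^{(k-\ell)/2}\,\mathbb P_T[\mathcal E_T]$ whenever $|T\cap S|\ge\ell$. For fixed $T$, the fraction of such sets $S$ is at most $\binom k\ell(k/d)^\ell$. Sum over $T$, using the bound $\sum_T\mathbb P_T[\mathcal E_T]\le1$ from Theorem 1(a). □

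If $d/k\to\infty$ and $R^2/\rho_0\le(d/k)^{o(1)}$, it follows that with high probability any certified support contains a vanishing fraction of the true features.

The proof of Theorem 1 rests on a simple fact about testing: the rule that selects the *least* likely hypothesis is correct no more often than chance. For a suitable Gaussian family, condition (3) is exactly this rule.

**Lemma 1** *Fix $t\ge0$ and $b\in\mathbb R^n$. Let $Q_T$ be the probability measure with density proportional to*

$$g_T(v):=\exp\big(-\tfrac12\|v\|_2^2-\tfrac t2\|X_T^\top v\|_2^2+\langle b,v\rangle\big).$$

*Then $\sum_TQ_T(C_T)\le1$.*

*Proof* Let $g:=\min_Tg_T$. On $C_T$ we have $g_T=g$, so

$$Q_T(C_T)=\frac{\int_{C_T}g}{\int g_T}\le\frac{\int_{C_T}g}{\int g}.$$

Distinct cones meet only within the hyperplanes $\langle X_j\pm X_l,v\rangle=0$ with $j\ne l$, which have measure zero. Summing over $T$ proves the claim. □

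*Proof of Theorem 1* We use (5), so that $y\sim N(0,I+\theta K_T)$ under $\mathbb P_T$.

Suppose first that $\theta\le1$. Then $y/\sqrt\theta$ has the law of $y_0+b$, where $y_0\sim N(0,I+K_T)$ and $b\sim N(0,(\theta^{-1}-1)I)$ are independent. The law of $b$ does not depend on $T$. Given $b$, the vector $(I+K_T)^{-1}(y_0+b)$ has the law $Q_T$ of Lemma 1 with $t=1$. Since $C_T$ is a cone, (3) gives

$$\sum_T\mathbb P_T[\mathcal E_T]=\mathbb E_b\sum_TQ_T(C_T)\le1.$$

This proves (a), and hence also (b) when $\theta\le1$.

Now suppose that $\theta\ge1$. The law $\mathcal L_T$ of $v_T$ under $\mathbb P_T$ is centered Gaussian with inverse covariance $\phi(K_T)$, where

$$\phi(\lambda):=\frac{(1+\lambda)^2}{1+\theta\lambda}.$$

Let $\lambda_i$ be the nonzero eigenvalues of $K_T$, of which there are at most $k$. Let $v_i$ be the coordinates of $v$ along corresponding orthonormal eigenvectors. For $b=0$,

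$$\frac{d\mathcal L_T}{dQ_T}(v)=\prod_i\Big(\frac{\phi(\lambda_i)}{1+t\lambda_i}\Big)^{1/2}\exp\Big(\tfrac12\big(1+t\lambda_i-\phi(\lambda_i)\big)v_i^2\Big).\tag{7}$$

For every $\lambda\ge0$ we have

$$1+\frac\lambda\theta-\phi(\lambda)=\Big(1-\frac1\theta\Big)^2\frac{\theta\lambda}{1+\theta\lambda}\in[0,1].\tag{8}$$

With $t=1/\theta$, the ratio (7) is therefore at most $\exp(\|\Pi_Tv\|_2^2/2)$. When $S=T$, we have $\Pi_Tv_T=\Pi_Sy-X\widehat w$. Hence $\mathbb E_T[\mathbf 1_{\mathcal E_T}e^{-\Delta/2}]\le Q_T(C_T)$, and Lemma 1 gives (6). □

*Remark 1* Theorem 2 of [17] asserts that for a standard Gaussian design and $\rho=\sqrt n$, the relaxation is integral with probability at least $1-2e^{-c_1n}$ once $n>c_0(\gamma^2+\|w^*\|_2^2)w_{\min}^{-2}\log d$. This contradicts (6).

To see this, take $k=\sigma=\gamma=1$, fix $d\ge2$, and let $n\to\infty$. The true support is the unique optimum of (1) with probability tending to one, so the assertion would give $\mathbb P[\mathcal E_S]\to1$. On the other hand, $\Delta=\rho^2(\rho+\|X_S\|_2^2)^{-2}\|\Pi_Sy\|_2^2$ converges in probability to $\|w^*\|_2^2$. The left side of (6) would then tend to $1/\sqrt2>1/d$. The error is in the proof of Lemma 1 of [17], where a variance of order $n\gamma^2/\rho^2$ is bounded by $4\gamma^2/\rho^2$.

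### 3.1 The best design for a given ridge parameter

Let $p^*(\theta)$ be the supremum of $\mathbb P[\mathcal E_S]$ over all sample sizes and all designs with $d$ columns, at $\rho=\theta\rho_0$. Define

$$\kappa(\theta):=\inf_{\lambda>0}\phi(\lambda)=\begin{cases}1&\text{if }\theta\le2,\\4(\theta-1)/\theta^2&\text{if }\theta>2.\end{cases}$$

**Theorem 2** *Write $\kappa=\kappa(\theta)$ and $\eta:=(2\kappa/k)\log N$.*

*(a) If $\eta\ge1$, then $p^*(\theta)\le2(\eta e^{1-\eta})^{k/2}=2(e\eta)^{k/2}N^{-\kappa}$.*

*(b) For a universal constant $c_0>0$, we have $p^*(\theta)\ge\big(c_0/\log(2d/k)\big)^{k/2}N^{-\kappa}$.*

*(c) If $k$ is fixed, $d\to\infty$ and $\theta/\log d\to a\in(0,\infty)$, then*

$$\mathbb P[\chi_1^2\ge8/a]^k\le\liminf p^*(\theta)\le\limsup p^*(\theta)\le\mathbb P[\chi_k^2\ge8k/a].$$

For fixed $\theta$ and $d/k\to\infty$, parts (a) and (b) give

$$p^*(\theta)=\binom dk^{-\kappa(\theta)+o(1)}.$$

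The exponent is that of a blind guess precisely when $\rho\le2\rho_0$.

Part (a) also shows that $p^*(\theta)\to0$ when $d/k\to\infty$ and $\theta=o(\log(d/k))$. If $k\to\infty$ as well, this holds whenever $\theta\le(8-\epsilon)\log(d/k)$ for a fixed $\epsilon>0$. For $k=1$, the two bounds in (c) agree and give the limiting success probability of the best design.

## 4 Branching and lifting

A fractional solution might be harmless if a little branching repaired it. We now show that, in a broad regime, nearly exhaustive branching is required.

For disjoint sets $U,Z\subset\{1,\dots,d\}$, let

$$P_{\rm IR}(U,Z):=\min\{G(u):u\in\mathcal U,\ u_j=1\text{ on }U,\ u_j=0\text{ on }Z\},$$

with value $+\infty$ if the constraints are infeasible. In a *branch-and-bound tree*, each internal node fixes a free variable to zero in one child and to one in the other. The tree proves the lower bound $\min P_{\rm IR}(U,Z)$, the minimum being over its leaves. The branching variables may depend arbitrarily on the data. Replacing $G$ by gradient cuts can only weaken the bounds at the nodes.

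For the hierarchy, we start from the semidefinite formulation of [17], which minimizes $t$ subject to

$$u\in\mathcal U,\qquad\begin{bmatrix}I+\rho^{-1}XD(u)X^\top&y\\y^\top&2t\end{bmatrix}\succeq0.\tag{9}$$

The matrix inequality is equivalent to $t\ge G(u)$. Level $\ell$ of the *Sherali–Adams hierarchy* multiplies these constraints by all products $\prod_{j\in U}u_j\prod_{j\in Z}(1-u_j)$ with $|U|+|Z|\le\ell$. It then substitutes $u_j^2=u_j$ and replaces each monomial in $(t,u)$ by a variable. We denote its value by $P_{\rm SA}(\ell)$.

**Theorem 3** *For every $\delta\in(0,1)$ there is a constant $c>0$ with the following property. Let $\theta\ge1$, and let $X$ be any design such that*

$$\theta\log\Big(2+\frac{kR^2}{\theta\rho_0}\Big)+\log k\le c\log d.\tag{10}$$

*Let $\widehat S=\widehat S(y)$ be any estimator of the support. With probability at least $1-\delta$, either $\widehat S\ne S$, or both of the following hold for all $\rho\in(0,\theta\rho_0]$.*

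*(a) Every branch-and-bound tree that proves a lower bound of at least $G(1_S)-\gamma^2\theta k$ has at least $d^{(1-\delta)k}$ leaves.*

*(b) $P_{\rm SA}(\ell)<G(1_S)-\gamma^2\theta k$ for every $\ell\le(1-\delta)k$.*

Take $\theta=1$ and let $\widehat S$ be the support selected by (1) at $\rho_0$. Condition (10) then reads $k(2+kR^2/\rho_0)\le d^c$. Outside an event of probability $\delta$, either (1) selects the wrong support, or proving optimality takes $d^{(1-\delta)k}$ leaves. For comparison, there are at most $d^k$ supports. Since the conclusion is simultaneous in $\rho$, it covers data-dependent tuning. The proof uses only that the amplitudes are i.i.d. with mean zero, variance $\sigma^2$ and fourth moment at most $3\sigma^4$, so it also covers random signs $\pm\sigma$.

The idea is to hide $S$ in a small random pool of other features. If the pool cannot fit much of the noise, then the response carries too little information to identify $S$. If it can, then the other features of the pool reproduce the signal at a cost much smaller than their gain from fitting the noise. There are many disjoint pools, and a proof of optimality has to deal with all of them.

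*Example 1 (Orthogonal designs)* Fix $k$, let $d\to\infty$, and take $X=RI_d$ with $R^2=a\rho_0\log d$ for a large constant $a$. For every $\rho$, problem (1) selects the $k$ largest values of $|y_j|$, and these form $S$ with probability close to one. Condition (10) holds for $\theta=c'\log d$ with $c'$ small, so nearly exhaustive branching is needed up to this ridge level. At $\theta=a\log d$, the proof of Theorem 2(c) shows that the root alone certifies $S$ with probability close to one. Thus the range of $\theta$ in Theorem 3 has the correct order here.

Some restriction on $R$ is also necessary. If $R\to\infty$ with everything else fixed, then $G(1_S)$ stays bounded, while the bound diverges at any node that excludes a true feature. A tree with $k+1$ leaves then suffices.

## 5 Discussion

We have shown that the conflict between statistical calibration and exactness of the Boolean relaxation cannot be resolved by the choice of design. At the Bayesian ridge parameter, the true support is certified no more often than it would be guessed. A larger parameter can make certification likely, but only by shrinking the fit enough to incur a logarithmic loss in prediction. Refitting on the selected support removes this loss, although the refitted vector no longer solves the certified problem.

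These are limits of a formulation, as Example 1 makes clear: the problem there is solved by sorting. Our bounds do not cover additional constraints on the coefficients, relaxations that extract curvature from $X^\top X$ [3,10], or the Lasserre hierarchy. Two questions about the formulation itself remain open. One is whether Theorem 3 extends to sparsity as large as $\sqrt d$ when the amplitudes are bounded away from zero. The other is the limit in Theorem 2(c) for $k\ge2$, which would decide whether orthogonal designs are asymptotically the most favorable.

## 6 Appendix: Proofs

### 6.1 Proof of Theorem 2

We use (5). For $\theta\le1$, part (a) follows from Theorem 1(a), so let $\theta\ge1$.

Fix $s\in(0,1]$ and apply (7) with $t=s/\theta$. Put $r_i:=(1+t\lambda_i)/\phi(\lambda_i)$ and $z_i:=\phi(\lambda_i)^{1/2}v_i$. Under $\mathcal L_T$, the $z_i$ are independent standard Gaussians. By (8), we have $\lambda/\theta\le\phi(\lambda)\le1+\lambda/\theta$, and hence $s\le r_i\le\kappa^{-1}+s$. Therefore

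$$\frac{d\mathcal L_T}{dQ_T}=\prod_ir_i^{-1/2}e^{(r_i-1)z_i^2/2}\le s^{-k/2}\exp\Big(\tfrac12(\kappa^{-1}+s-1)\|z\|_2^2\Big).$$

Split according to whether $\|z\|_2^2>x$, average over $T$, and apply Lemma 1. This gives, for every $x>0$,

$$p^*(\theta)\le\mathbb P[\chi_k^2>x]+N^{-1}s^{-k/2}e^{(\kappa^{-1}+s-1)x/2}.\tag{11}$$

The Chernoff bound gives $\mathbb P[\chi^2_k>x]\le s^{-k/2}e^{-(1-s)x/2}$. With $x=2\kappa\log N$, both terms in (11) are thus at most $s^{-k/2}N^{-(1-s)\kappa}$. Choosing $s=1/\eta$ proves (a).

For the upper bound in (c), take $s=1$ and $x=2(1-\epsilon)\kappa\log N$. The second term in (11) is then $N^{-\epsilon}$, and $x\to8(1-\epsilon)k/a$. Let $\epsilon$ tend to zero.

For the lower bounds, let $\theta>0$ be arbitrary and take $X=\sqrt\lambda I_d$. Given $S$, the coordinates of $v_S$ are independent centered Gaussians, with variance $1/\phi(\lambda)$ on $S$ and variance one elsewhere. Put $x_0:=2\log(2d/k)>1$. Since $\mathbb P[\chi_1^2>x_0]\le k/(2d)$, all squared coordinates outside $S$ are at most $x_0$ with probability at least $(1-k/(2d))^d\ge2^{-k}$. Letting $\phi(\lambda)$ tend to $\kappa\le1$ and using the Gaussian tail lower bound, we obtain

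$$p^*(\theta)\ge2^{-k}\,\mathbb P[\chi_1^2>\kappa x_0]^k\ge\big(c_1x_0^{-1/2}(k/d)^\kappa\big)^k$$

for a universal $c_1>0$. Since $N\ge(d/k)^k$, part (b) follows.

Finally, take $\lambda=1$. The coordinates on $S$ have variance $(1+\theta)/4$, and the largest squared coordinate outside $S$ is $(2+o(1))\log d$ in probability. Hence $\mathbb P[\mathcal E_S]\to\mathbb P[\chi_1^2\ge8/a]^k$, which completes (c). □

### 6.2 Proof of Theorem 3

We apply the normalization (5) at the largest ridge parameter $\theta\rho_0$. Define

$$f:=\delta/2,\qquad\Lambda:=\sqrt{2+kR^2},\qquad M:=\lceil d^{\delta/4}\rceil,\qquad\tau:=\tfrac12\|(I-\Pi_S)\varepsilon\|_2^2-\theta k.$$

Condition (10) becomes $\theta\log\Lambda^2+\log k\le c\log d$. In particular, $k\le d^c$ and $d\ge2^{1/c}$.

For every $\rho$ we have $G(1_S)-\theta k\ge\tau$, and decreasing $\rho$ can only decrease $G$. It therefore suffices to exhibit relaxed solutions of value below $\tau$ at $\rho=1$.

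Call a set $W\subset\{1,\dots,d\}\setminus S$ *good* if it supports a probability vector $p$ with $G(fkp)<\tau$.

**Lemma 2** *Given $S$, let $W$ be a uniformly random subset of its complement of size $M-k$, independent of the amplitudes and the noise. If $c$ is small enough in terms of $\delta$, then*

$$\mathbb P[\widehat S=S\text{ and }W\text{ is not good}]\le\delta/2.$$

We first deduce the theorem. Choose uniformly at random $L:=\lfloor(d-k)/(M-k)\rfloor$ disjoint sets of size $M-k$ outside $S$, which we call pools. By Lemma 2 and Markov's inequality, with probability at least $1-\delta$ either $\widehat S\ne S$ or at least $L/2$ pools are good. Assume the latter, and let $p^i$ be the probability vectors of the good pools. By monotonicity and convexity, every collection $I$ of at least $fk$ good pools satisfies

$$G\Big(\sum_{i\in I}p^i\Big)\le G\Big(\frac1{|I|}\sum_{i\in I}fk\,p^i\Big)<\tau.\tag{12}$$

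*Part (a).* Let $z:=\lceil L/2\rceil-2k$ and $h:=\lfloor(1-f)k\rfloor$. For small $c$ we have $z\ge kd^{1-\delta/2}$.

Consider a node with $|U|\le h$ and $|Z|\le z$. At least $k$ good pools avoid $U\cup Z$. Choose a collection $I$ of $k-|U|\ge fk$ of them. The point $1_U+\sum_{i\in I}p^i$ is feasible at the node, and its value is below $\tau$ by (12). So the node is not a leaf.

It follows that every branching sequence with exactly $h+1$ ones and at most $z$ zeros, ending in a one, reaches a node of the tree. None of these nodes is an ancestor of another. Since $(1-f)k\le h+1\le k$, the number of leaves is at least

$$\binom{z+h+1}{h+1}\ge(z/k)^{(1-f)k}\ge d^{(1-\delta/2)^2k}\ge d^{(1-\delta)k}.$$

*Part (b).* Fix $k$ good pools. Independently draw one index from each according to $p^i$, and let $\widetilde u$ be the indicator of the resulting set. Let $t<\tau$ be the largest value of the left side of (12) over collections of at least $fk$ of these pools. Assign to each monomial in $(t,u)$ its expectation at $(t,\widetilde u)$.

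Fix $(U,Z)$ with $|U|+|Z|\le\ell$, and consider the event that $\widetilde u$ equals one on $U$ and zero on $Z$. If it has probability zero, the corresponding lifted constraints are trivial. Otherwise they are positive multiples of the constraints (9), evaluated at $t$ and the conditional mean of $\widetilde u$. This mean lies in $\mathcal U$. It dominates $\sum_{i\in I}p^i$, where $I$ consists of the chosen pools that avoid $U\cup Z$. Since $|I|\ge k-\ell\ge fk$, all lifted constraints hold, and $P_{\rm SA}(\ell)\le t<\tau$. □

The proof of Lemma 2 uses the following bound on random coordinate projections, which we prove last.

**Lemma 3** *Let $V\subset\mathbb R^M$ be a subspace of dimension at most $m$, let $q\ge4$ be an integer, and let $\alpha\in(0,1)$. Suppose that $M\ge k^2$, and let $S$ be a uniformly random $k$-subset of the coordinates. With probability at least $1-\alpha$, every $\xi\in V$ with $M^{-1}\sum_j\xi_j^{2q}\le2$ satisfies*

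$$\|\xi_S\|_{4/3}\le C_\alpha\,k^{3/4}\sqrt{1+m/(qk)},$$

*where $C_\alpha$ depends only on $\alpha$.*

*Proof of Lemma 2* Let $\alpha:=\delta/14$. The letter $C$ denotes constants depending only on $\delta$. We choose $A\ge4$ large in terms of $\delta$ and these constants, and then choose $c$ small in terms of $A$ and $\delta$. Set $q:=\lceil A\theta\rceil$. If $c\le\delta/(8A)$, then (10) gives

$$M\ge k^2\Lambda^{2q}.\tag{13}$$

We condition throughout on $\Omega:=S\cup W$. Then $S$ is a uniform $k$-subset of $\Omega$, independent of $\varepsilon$. All coefficient vectors below are supported on $\Omega$. Define

$$\mathcal B:=\{\beta:\|X\beta\|_2\le1,\ \|\beta\|_1\le\sqrt k\},\qquad\Psi:=\max_{\beta\in\mathcal B}\langle\varepsilon,X\beta\rangle,\qquad\omega:=\mathbb E\Psi.$$

Since $\Psi$ is a 1-Lipschitz function of $\varepsilon$, the Gaussian Poincaré inequality gives $\operatorname{var}\Psi\le1$. We distinguish two cases.

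**Case 1: $\omega^2\le A\theta k$.** We show that $\mathbb P[\widehat S=S]\le\delta/2$.

Let $\mu:=Xw^*$ and $y_s:=\sqrt s\,\mu+\varepsilon$ for $s\in(0,1]$. Let $\widehat\beta$ minimize $\|y_s-X\beta\|_2^2+\|\beta\|_1^2/k$. Put $e:=\widehat\beta-\sqrt s\,w^*$ and $H:=\max\{\|Xe\|_2,\|e\|_1/\sqrt k\}$. Comparing the objective at $\widehat\beta$ and at $\sqrt s\,w^*$ yields

$$\|Xe\|_2^2+\|\widehat\beta\|_1^2/k\le2\Psi H+\|w^*\|_2^2.$$

Since $\|e\|_1^2/k\le2\|\widehat\beta\|_1^2/k+2\|w^*\|_2^2$, we get $H^2\le4\Psi H+4\|w^*\|_2^2$. Hence $H^2\le16\Psi^2+8\|w^*\|_2^2$, and $\mathbb EH^2\le40A\theta k$.

Let $\operatorname{mmse}(s)$ be the minimum mean squared error for estimating $\mu$ from $y_s$. The estimators $0$ and $X\widehat\beta/\sqrt s$ show that

$$\operatorname{mmse}(s)\le\min\{\theta\Lambda^2,\ 40A\theta k/s\}.$$

For any square-integrable $\mu$, the mutual information satisfies $I(\mu;y_1)=\frac12\int_0^1\operatorname{mmse}(s)\,ds$ [12]. Splitting the integral at $\Lambda^{-2}$ gives

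$$I(S;y)\le I(\mu;y)\le40A\theta k\log\Lambda^2.$$

By (13), we have $\log\binom Mk\ge\frac k2\log M\ge\frac{\delta k}8\log d$. Fano's inequality and (10) now give

$$\mathbb P[\widehat S=S]\le\frac{I(S;y)+\log2}{\log\binom Mk}\le\frac{328Ac}\delta\le\frac\delta2$$

for small $c$.

**Case 2: $\omega^2>A\theta k$.** We show that $W$ is good with probability at least $1-7\alpha=1-\delta/2$.

*Step 1: Dimension reduction.* Let $m:=\lfloor\omega^2\rfloor+2\le2\omega^2$. Gordon's theorem [11] states that for a nonempty closed subset $\mathcal T$ of the unit sphere and a standard Gaussian $m\times n$ matrix $\Gamma$,

$$\mathbb E\min_{x\in\mathcal T}\|\Gamma x\|_2\ge\mathbb E\|g\|_2-\mathbb E\max_{x\in\mathcal T}\langle\varepsilon,x\rangle,\qquad g\sim N(0,I_m).$$

Let $\mathcal T$ be the set of unit vectors in $X\mathcal B$. Since $\mathbb E\|g\|_2\ge\sqrt{m-1}>\omega$, some matrix $\Gamma$ has a kernel that misses $\mathcal T$. This is also true if $\mathcal T$ is empty. Fix such a matrix, depending only on $\Omega$. By homogeneity,

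$$\Gamma X\beta=0\quad\Longrightarrow\quad\|X\beta\|_2\le\|\beta\|_1/\sqrt k.\tag{14}$$

*Step 2: Reproducing the signal.* Let $V$ be the row space of $\Gamma X_\Omega$. Linear programming duality gives

$$\min_{\Gamma X\beta=\Gamma Xw^*}\big\{\|\beta_W\|_1+\Lambda\|\beta_S\|_1\big\}=\max\big\{\langle w^*,\xi\rangle:\xi\in V,\ \|\xi_W\|_\infty\le1,\ \|\xi_S\|_\infty\le\Lambda\big\}.\tag{15}$$

By (13), every feasible $\xi$ satisfies $M^{-1}\sum_j\xi_j^{2q}\le1+k\Lambda^{2q}/M\le2$. With probability at least $1-2\alpha$, the conclusion of Lemma 3 holds and $\|w^*\|_4^4\le3\theta^2k/\alpha$. By Hölder's inequality, both $\|w^*\|_1$ and the value of (15) are then at most

$$B:=C\sqrt\theta\,k\sqrt{1+m/(qk)}.$$

Since $\theta k<\omega^2/A$ and $\theta m/q\le2\omega^2/A$, we have

$$B^2/k\le C\omega^2/A.\tag{16}$$

Let $\beta$ be a minimizer in (15), chosen as a function of $(S,w^*)$. Let $\beta'$ be its restriction to $W$, and put

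$$r:=Xw^*-X\beta'=X(w^*-\beta)+X_S\beta_S.$$

By (14), the first summand has norm at most $2B/\sqrt k$. The second has norm at most $RB/\Lambda\le B/\sqrt k$. Thus

$$\|\beta'\|_1\le B,\qquad\|r\|_2\le3B/\sqrt k.\tag{17}$$

The pair $(S,r)$ is independent of $\varepsilon$. Outside a further event of probability at most $2\alpha$, Markov's inequality therefore gives

$$\langle\varepsilon,r\rangle\le\|r\|_2/\sqrt\alpha,\qquad\|\Pi_S\varepsilon\|_2^2\le k/\alpha.\tag{18}$$

*Step 3: Fitting the noise.* Let $\zeta\in\mathcal B$ attain $\Psi$, chosen as a function of $\varepsilon$. Since $S$ is independent of $\varepsilon$, we have $\mathbb E[\|\zeta_S\|_1\mid\varepsilon]\le k^{3/2}/M$. Also $\mathbb E\max_{j\in\Omega}|\langle\varepsilon,X_j\rangle|\le R\sqrt M$. Consequently both $\|X_S\zeta_S\|_2$ and $|\langle\varepsilon,X_S\zeta_S\rangle|$ have expectation at most

$$k\Lambda/\sqrt M\le\Lambda^{1-q}\le2^{(1-A)/2}\le\alpha.$$

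With probability at least $1-3\alpha$, both are at most one and $\Psi\ge\omega-\alpha^{-1/2}$. Since $\omega^2>A$ and $A$ is large, the restriction $\zeta'$ of $\zeta$ to $W$ then satisfies

$$\langle\varepsilon,X\zeta'\rangle\ge\omega/2,\qquad\|X\zeta'\|_2\le2,\qquad\|\zeta'\|_1\le\sqrt k.\tag{19}$$

*Step 4: Combining the two fits.* Set $\nu:=f\omega/20$ and $\bar\beta:=\beta'+\nu\zeta'$. Let $p_j:=|\bar\beta_j|/\|\bar\beta\|_1$, or let $p$ be any probability vector on $W$ if $\bar\beta=0$. We have $y-X\bar\beta=\varepsilon+r-\nu X\zeta'$. By (2) and (16)–(19),

$$\begin{aligned}2G(fkp)&\le\|y-X\bar\beta\|_2^2+\frac{\|\bar\beta\|_1^2}{fk}\\&\le\|\varepsilon\|_2^2+\frac1\alpha+3\|r\|_2^2-\nu\omega+8\nu^2+\frac2f\Big(\frac{B^2}k+\nu^2\Big)\\&\le\|\varepsilon\|_2^2-\frac{f\omega^2}{40}+\frac{C\omega^2}A.\end{aligned}$$

Finally, $\|\varepsilon\|_2^2=2\tau+2\theta k+\|\Pi_S\varepsilon\|_2^2\le2\tau+C\omega^2/A$. The constants $C$ do not depend on $A$, so $G(fkp)<\tau$ when $A$ is large. □

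*Proof of Lemma 3* We apply the Hadamard power argument of [15, Proposition 6] to products of several coordinates. Let $\Xi$ be the set of vectors $\xi$ in the statement. For $1\le i\le k$, define

$$\Phi(j_1,\dots,j_i):=\sup_{\xi\in\Xi}\prod_{l=1}^i\xi_{j_l}^{2q}.$$

The functions $h_\xi(j_1,\dots,j_i):=\prod_l\xi_{j_l}^q$ depend on $\xi\in V$ as homogeneous polynomials of degree $qi$. They therefore span a space of dimension at most

$$D_i:=\binom{m+qi-1}{qi}\le\Big(e\Big(1+\frac m{qi}\Big)\Big)^{qi}.$$

Take an orthonormal basis $(\psi_a)$ of this space under the uniform measure on $\{1,\dots,M\}^i$. For $\xi\in\Xi$ we have $\mathbb Eh_\xi^2\le2^i$. The Cauchy–Schwarz inequality gives $\Phi\le2^i\sum_a\psi_a^2$ pointwise, and hence $\mathbb E\Phi\le2^iD_i$.

Since $M\ge k^2$, the $i$ independent indices are distinct with probability at least $1/2$. The mean of $\Phi$ on a uniform $i$-subset is thus at most $4^iD_i$. By Markov's inequality, with failure probability at most $(\alpha/2)^i$,

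$$\max_{J\subset S,\ |J|=i}\Phi(J)\le\Big(\frac2\alpha\Big)^i\binom ki4^iD_i\le\Big(\frac{8ek}{\alpha i}\Big)^iD_i.$$

These bounds hold for all $i$ simultaneously with probability at least $1-\alpha$.

On this event, fix $\xi\in\Xi$ and let $a_1\ge\dots\ge a_k$ be the absolute values of its coordinates in $S$. The maximum above is at least $a_i^{2qi}$. Since $q\ge4$, it follows that

$$a_i^2\le e\Big(\frac{8ek}{\alpha i}\Big)^{1/q}\Big(1+\frac m{qi}\Big)\le e\Big(\frac{8e}\alpha\Big)^{1/4}\Big(\frac ki\Big)^{5/4}\Big(1+\frac m{qk}\Big).$$

Raise this inequality to the power $2/3$ and sum over $i$. The claim follows from $\sum_{i\le k}(k/i)^{5/6}\le6k$. □
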